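# A short proof of the facet theorems for single row layout polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** The distance polytope of the single row facility layout problem is the convex hull of the distance vectors of all layouts. Amaral and Letchford found its dimension and determined which clique, pure hypermetric and strengthened pure negative-type inequalities induce facets. We give a short, self-contained proof of all four results, for $n\ge 3$ facilities of arbitrary positive lengths. It rests on one computation: the change in a linear function when a final segment of a layout is reversed.

**Keywords** Facility layout · Distance polytope · Facets

**Mathematics Subject Classification** 90C57

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of facilities with lengths $\ell_i>0$. A *layout* places them side by side on a line, without gaps, and $d_{ij}$ is then the distance between the centres of $i$ and $j$. For instance, with lengths $(2,4,6)$, the order $2,1,3$ gives $d_{12}=3$, $d_{13}=4$ and $d_{23}=7$. The single row facility layout problem (SRFLP) is to minimise a linear function of $d$ over all layouts, or equivalently over the convex hull $P(n,\ell)$ of their distance vectors.

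The main result of Amaral and Letchford [2] is a description of three families of facets of $P(n,\ell)$, together with its dimension. It is spread over their Theorems 1, 3, 4 and 5, which say the following for $n\ge3$:

- The dimension of $P(n,\ell)$ is $\binom n2-1$.
- The clique inequality on a set $S$ induces a facet whenever $2\le |S|<n$.
- A non-trivial pure hypermetric inequality induces a facet exactly when at least two facilities do not appear in it.
- Every non-trivial strengthened pure negative-type (SPN) inequality induces a facet.

Here 'non-trivial' excludes only the inequality $0\le0$. For $n=2$ the polytope is a single point.

We prove all four statements using only elementary linear algebra. The idea is to hold a set $Y$ of facilities at the left end of the line and reverse everything else. Only distances between $Y$ and its complement change, so the resulting equation involves only the coefficients attached to $Y$. A single lemma of this kind replaces the separate chains of exchange arguments in [2], and lets us treat the hypermetric and SPN inequalities together.

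Section 2 discusses earlier work. Section 3 contains the reversal lemma and the dimension theorem, and Sect. 4 contains the facet theorems. Section 5 closes with some remarks.

We write layouts as words, read from left to right, and $\bar\rho$ is the reverse of the word $\rho$. A word or a single facility also stands for the corresponding set. For $w\in\mathbb R^n$ we put $w(X)=\sum_{i\in X}w_i$, and $\hat w\in\mathbb R^{\binom n2}$ is the vector with entries $w_iw_j$. For $\alpha\in\mathbb R^{\binom n2}$ and disjoint sets $X,Y$ we put $\alpha(X,Y)=\sum_{i\in X,\,j\in Y}\alpha_{ij}$, where $\alpha_{ij}=\alpha_{ji}$.

## 2 Literature review

The only earlier proofs of the four statements known to us are those in [2]. They take an equation satisfied by all tight layouts and determine its coefficients by exchanging facilities. The clique theorem is proved there for $3\le|S|\le n-3$, with the other sizes left to the reader. The hypermetric and SPN theorems are given in outline, each ending in further exchanges that are not written out.

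We owe the following ideas to earlier work:

- The dimension proof in [2] subtracts two exchange equations to isolate one facility. This is the forerunner of our Lemma 2(i).
- Lemma 1, the device of collecting the coefficient of each $\ell_k$ in Proposition 1, and the tight layouts (H) and (N) of Sect. 4.2 all come from [2].
- Completing a square and using parity is the usual way to prove hypermetric inequalities for cuts. The last step of our proof of Theorem 3 is also familiar from facet proofs for cut polyhedra. See Barahona and Mahjoub [3] and Deza and Laurent [4].

Other papers study neighbouring polyhedra:

- Letchford et al. [5] consider, for unit lengths, the Minkowski sum of $P(n,\ell)$ and the cut cone. They quote the facets of $P(n,\ell)$ from the preprint of [2].
- Sanjeevi and Kianfar [6] find the dimension and some facets of the polytope of Amaral's triplet formulation [1], which uses different variables.

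No result from these papers is assumed below.

## 3 Distance polytopes: basic tools

### 3.1 Definition

The distance vector of a layout $\pi$ is given by

$$d^\pi_{ij}=\frac{\ell_i+\ell_j}{2}+\sum_{k\text{ between }i\text{ and }j}\ell_k, \tag{1}$$

and $P(n,\ell)$ is the convex hull of the vectors $d^\pi$. A layout is *tight* for an inequality if its distance vector satisfies it with equality.

**Lemma 1** *For $S\subseteq N$ with $|S|\ge2$, the 'clique' inequality*

$$\sum_{\{i,j\}\subseteq S}\ell_i\ell_jd_{ij}\ \ge\ \frac16\Big(\ell(S)^3-\sum_{i\in S}\ell_i^3\Big) \tag{2}$$

*is valid. A layout is tight exactly when the members of $S$ are consecutive in it.*

*Proof* Substitute (1) into the left-hand side. Every triple has exactly one middle member, so the terms involving only $S$ add up to

$$\frac12\sum_{\{i,j\}\subseteq S}\ell_i\ell_j(\ell_i+\ell_j)+\sum_{\{i,j,k\}\subseteq S}\ell_i\ell_j\ell_k .$$

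This is the right-hand side of (2), expanded. What remains is a positive term $\ell_i\ell_j\ell_k$ whenever some $k\notin S$ lies between $i,j\in S$. □

Taking $S=N$ shows that $\hat\ell\cdot d$ is constant on $P(n,\ell)$.

### 3.2 Reversals

In this subsection, fix a set $\mathcal F$ of layouts and a vector $\alpha$ such that $\alpha\cdot d^\pi$ is the same for all $\pi\in\mathcal F$. For disjoint non-empty sets $X$ and $Y$, define

$$a(X,Y)=\frac{\alpha(X,Y)}{\ell(X)\,\ell(Y)} .$$

Let $Y$ be a word listing some, but not all, of the facilities. Call an ordering $\rho$ of $N\setminus Y$ *reversible* if both $Y\rho$ and $Y\bar\rho$ belong to $\mathcal F$.

**Lemma 2**

(i) *If $AIJB$ and $AJIB$ are reversible, where $I,J$ are non-empty words and $A,B$ may be empty, then $a(Y,I)=a(Y,J)$.*

(ii) *If a three-letter word $ijk$ is reversible, then $a(Y,\{i,j\})=a(Y,\{j,k\})$.*

*Proof* For non-empty $I,J\subseteq N\setminus Y$, put

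$$[I,J]=\ell(I)\,\alpha(Y,J)-\ell(J)\,\alpha(Y,I).$$

This bracket is antisymmetric and additive in each argument. It vanishes exactly when $a(Y,I)=a(Y,J)$.

Passing from $Y\bar\rho$ to $Y\rho$ changes no distance within $Y$ or within $\rho$. The distance from any member of $Y$ to $j\in\rho$ grows by the total length before $j$ in $\rho$, minus the total length after $j$. So, if $\rho$ is reversible,

$$0=\alpha\cdot d^{Y\rho}-\alpha\cdot d^{Y\bar\rho}=\sum_{i\text{ before }j\text{ in }\rho}[i,j]. \tag{3}$$

In case (i), the sums (3) for the two words differ by $2[I,J]$. In case (ii), the sum is $[i,j]+[i,k]+[j,k]=[\{i,j\},\{j,k\}]$. □

Call $Y$ *uniform*, with *level* $\lambda$, if $a(Y,i)=\lambda$ for every $i\notin Y$. Then $a(Y,X)=\lambda$ for every non-empty $X\subseteq N\setminus Y$, because $a(Y,X)$ is a weighted average of the values $a(Y,i)$ with $i\in X$. Since $a$ is symmetric,

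$$\text{disjoint uniform sets have the same level.} \tag{4}$$

**Lemma 3** *Suppose that $N\setminus Y$ is partitioned into parts, and that $Y\rho\in\mathcal F$ whenever each part is consecutive in $\rho$. Then $Y$ is uniform.*

*Proof* All such orderings $\rho$ are reversible. Among them we can place two members of one part side by side and exchange them, and we can do the same with two whole parts. By Lemma 2(i), the first move shows that $a(Y,i)$ is constant on each part, and the second shows that these constants agree. □

### 3.3 Dimension

**Theorem 1** *For $n\ge2$, the function $\alpha\cdot d$ is constant on $P(n,\ell)$ if and only if $\alpha$ is a multiple of $\hat\ell$. Hence $P(n,\ell)$ has dimension $\binom n2-1$, and its affine hull is given by equality in (2) with $S=N$.*

*Proof* One direction is Lemma 1. For the other, let $\mathcal F$ consist of all layouts. Every single facility is uniform by Lemma 3, and all have the same level $\lambda$ by (4). Thus $\alpha_{ij}=\lambda\ell_i\ell_j$. □

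## 4 Valid inequalities and their facets

We use the standard test for facets. Take a valid inequality with coefficient vector $g$, for which some but not all layouts are tight. Suppose that every $\alpha$ with $\alpha\cdot d$ constant on the tight layouts is a linear combination of $g$ and $\hat\ell$. Then the induced face is proper and has dimension at least $\binom n2-2$, so it is a facet by Theorem 1.

When we apply this test, $\mathcal F$ is the set of tight layouts and $\alpha\cdot d$ is constant on $\mathcal F$. We are free to subtract a multiple of $\hat\ell$ from $\alpha$.

### 4.1 Clique inequalities

**Theorem 2** *If $2\le|S|<n$, then (2) induces a facet of $P(n,\ell)$.*

*Proof* By Lemma 1, some but not all layouts are tight. Each $p\notin S$ is uniform by Lemma 3, the parts being $S$ and the remaining single facilities. By (4), these $p$ have a common level $\lambda$. After subtracting $\lambda\hat\ell$, the vector $\alpha$ vanishes on all pairs not contained in $S$. Every layout of $S$ occurs as a segment of a tight layout. So Theorem 1, applied to $S$, shows that $\alpha$ is a multiple of the coefficient vector of (2). □

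### 4.2 Hypermetric and SPN inequalities

Let $n\ge3$. Partition $N$ into sets $S$, $T$ and $Z$, where $Z$ may be empty, $T\neq\emptyset$ and $\sigma=|S|-|T|\in\{0,1\}$. Give facility $i$ the *sign* $b_i=1$, $-1$ or $0$ according as it lies in $S$, $T$ or $Z$. Consider the inequality

$$\sum_{\{i,j\}\subseteq N}b_ib_jd_{ij}\ \le\ -\frac{1-\sigma}{2}\,\ell(S\cup T). \tag{5}$$

For $\sigma=1$ it is a *pure hypermetric* inequality, and for $\sigma=0$ it is an *SPN* inequality.

In a given layout, let $u_k$ and $v_k$ be the sums of the signs strictly to the left and strictly to the right of $k$. Put $h_k=u_k-v_k$.

**Proposition 1** *Inequality (5) is valid. A layout is tight exactly when $|h_k|\le1$ for all $k$.*

*Proof* Substitute (1), collect the coefficient of each $\ell_k$, and use $u_k+b_k+v_k=\sigma$. The left-hand side of (5) becomes

$$\sum_k\ell_k\Big(u_kv_k+\frac{b_k(u_k+v_k)}2\Big)=\frac14\sum_k\ell_k\big(\sigma^2-b_k^2-h_k^2\big).$$

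The integer $h_k$ has the parity of $\sigma-b_k$. Hence $h_k^2\ge|\sigma-b_k^2|$, with equality exactly when $|h_k|\le1$. At equality, the factor $\sigma^2-b_k^2-h_k^2$ is $-2$ if $\sigma=0$ and $b_k\ne0$, and is $0$ otherwise. This gives the right-hand side of (5). □

Define a *block* to be either a single facility of $Z$ or a pair $\{s,t\}$ with $s\in S$ and $t\in T$. Proposition 1 shows that the following layouts are tight:

- **(H)** for $\sigma=1$, those whose non-zero signs read $+,-,+,\dots,-,+$, with the members of $Z$ placed anywhere;
- **(N)** for $\sigma=0$, all concatenations of blocks, each pair being written in either order.

Not every layout is tight. To see this, take $t\in T$. If $\sigma=1$, a layout starting with $t$ has $h_t=-2$. If $\sigma=0$, there is some $k\neq t$ with $b_k\le0$, because $n\ge3$, and a layout starting with $tk$ has $h_k=b_k-2\le-2$.

**Theorem 3** *Let $n\ge3$ and $T\ne\emptyset$. Inequality (5) induces a facet of $P(n,\ell)$ if $\sigma=0$, or if $\sigma=1$ and $|Z|\ge2$.*

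*Proof* First, every block $Y$ is uniform. If $\sigma=0$, split $N\setminus Y$ into blocks and apply (N) and Lemma 3. If $\sigma=1$, choose $q\in Z\setminus Y$, and write $Y$ in the order $st$ if it is a pair. By (H), every ordering of $N\setminus Y$ whose non-zero signs alternate is reversible. In such an ordering, $q$ can be moved next to any other facility $i\notin Y$ and exchanged with it. So $a(Y,i)=a(Y,q)$ by Lemma 2(i).

Second, all blocks have the same level. If $Z\ne\emptyset$, this follows from (4), since a member of $Z$ is disjoint from every other block. If $Z=\emptyset$, then $\sigma=0$, and by (4) we need only compare overlapping blocks $\{i,j\}$ and $\{j,k\}$. Choose a layout $Wijk$ with alternating signs; $W$ is non-empty because $n$ is even. This layout and $Wkji$ are both tight by (N). Lemma 2(ii) gives $a(W,\{i,j\})=a(W,\{j,k\})$, and these are the two levels.

Finally, subtract $\lambda\hat\ell$ from $\alpha$, where $\lambda$ is the common level. Now $\alpha(Y,i)=0$ for every block $Y$ and every $i\notin Y$. In other words, $\alpha$ vanishes on all pairs that meet $Z$, and $\alpha_{is}=-\alpha_{it}$ for $s\in S$, $t\in T$ and $i\notin\{s,t\}$. Therefore

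$$\alpha_{st}=-\alpha_{ss'}=\alpha_{s't}\quad(s'\in S\setminus\{s\}),\qquad \alpha_{st}=-\alpha_{tt'}=\alpha_{st'}\quad(t'\in T\setminus\{t\}).$$

So $\alpha$ takes a single value $\mu$ on the pairs between $S$ and $T$, and the value $-\mu$ on the pairs within $S$ or within $T$. That is, $\alpha=-\mu\hat b$. □

In the remaining case, the hypermetric face lies strictly inside an SPN facet.

**Proposition 2** *If $\sigma=1$, $T\neq\emptyset$ and $|Z|\le1$, then (5) does not induce a facet.*

*Proof* Let $p$ be the member of $Z$, or any member of $S$ if $Z$ is empty. Lowering $b_p$ by one gives the sign vector $b'$ of an SPN inequality.

Take a layout that is tight for $b$. For $k\neq p$ the number $h_k$ is even, so it is $0$ by Proposition 1. Passing to $b'$ changes these numbers by $\pm1$ and leaves $h_p$ unchanged. The layout is therefore tight for $b'$ as well.

On the other hand, (N) gives a layout that is tight for $b'$ and starts with a member of $T$. As seen above, it is not tight for $b$. Thus the face of $b$ is strictly contained in the proper face of $b'$. □

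Since $|Z|\ge2$ means $|S|+|T|\le n-2$, Theorem 3 and Proposition 2 together give Theorems 4 and 5 of [2].

## 5 Concluding remarks

The dimension theorem and the facet theorems follow one pattern. Suitable sets of one or two facilities are uniform, their levels agree, and subtracting that level leaves a multiple of the required inequality. The only difference of distance vectors that has to be computed is the one in (3).

The argument also covers the boundary cases. Cliques of size $2$, $n-2$ and $n-1$ need no separate treatment. SPN inequalities that omit at most one facility are included, whereas the outline in [2] works with pairs of omitted facilities. Finally, the lengths need only be positive real numbers.
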